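\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Qq}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eas}{\epsilon_{\mathrm{a.s.}}}
\newcommand{\emv}{\epsilon_{\mathrm{m.v.}}}

\begin{document}

\title{Cost Variability in Feedback Coding:\\ An Exact Solution for the Wideband Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the white Gaussian channel with ideal feedback, randomized encoding, and no limit on bandwidth or instantaneous power, under an arbitrary constraint on the probability law of the total energy. We prove that $M$ messages can be sent with error probability at most $\epsilon$ and energy law $\mu$ if and only if there is a sequential test for the drift of a Brownian motion with duration law $\mu$, miss probability at most $\epsilon$, and false-alarm probability at most $1/M$. The equivalence is exact for every $M$. One quantized linear receiver is optimal for all constraints, and discrete-time codes approach the optimum as the number of channel uses grows. Under mean and variance constraints, the least error probability is given by a one-dimensional optimal stopping problem. For fixed $M$ and mean, a small variance $V$ improves on the almost-sure constraint by order $V^{2/5}$. For every energy law on $(0,\infty)$, we also find the largest number of messages that can be sent with zero error, and we show that Kolmogorov's integral test decides how light the tail of such a law can be.
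\end{abstract}

\section{Introduction}

The energy $c(X)$ that a feedback code spends on a transmission is random, since it depends on the message, on the encoder's randomness, and on the channel noise. A cost constraint restricts the law of this random variable. The two classical choices are the almost-sure (a.s.) constraint
\begin{align}
c(X)\le\Gamma\quad\text{a.s.}\label{as}
\end{align}
and the expected cost constraint $\E[c(X)]\le\Gamma$. Mahmood and Wagner \cite{MW2} interpolate between them by requiring
\begin{align}
\E[c(X)]\le\Gamma,\qquad \Var(c(X))\le V.\label{mv}
\end{align}
In their work $\Gamma$ and $V$ grow linearly with the blocklength. For discrete memoryless channels (DMCs) with a unique optimal input and positive dispersion, they showed that a positive variance raises the second-order coding rate, and that feedback raises it further only when such a variance is allowed \cite{MW1,MW2}. These results show that cost variability is a resource for feedback codes. They do not say how much a given amount or shape of variability is worth.

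We answer this question, without asymptotics, for the white Gaussian channel of unlimited bandwidth. Theorem \ref{t:main} shows that sending one of $M$ messages with feedback is equivalent to a single binary sequential test, through the correspondence
\begin{align*}
\text{energy}&\ \longleftrightarrow\ \text{duration of the test},\\
\text{error probability}&\ \longleftrightarrow\ \text{miss probability},\\
1/M&\ \longleftrightarrow\ \text{false-alarm probability}.
\end{align*}
The whole law of the energy is preserved. The theorem therefore covers (\ref{mv}), excess-cost probabilities, moment constraints of the kind used in \cite{MW4}, and every other constraint on that law.

The reason is as follows. When nothing is sent, the conditional probability that the decoder will output a given message is a continuous martingale that ends at $0$ or $1$. So is the conditional false-alarm probability of a sequential test. Both are time changes of a Brownian motion, and the energy needed to steer such a martingale does not depend on its clock. Hence the encoder can imitate any test, whatever the shape of its decoding set.

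We draw the following consequences.
\begin{itemize}
\item Under (\ref{mv}), the least error probability $\emv(M,\Gamma,V)$ is given by an optimal stopping problem. For fixed $M$ and $\Gamma$, it lies below the a.s.\ optimum $\eas(M,\Gamma)$ by order $V^{2/5}$ as $V\to0$. At the least mean energy compatible with a given error probability, the energy law is unique and its variance is explicit (Theorem \ref{t:mv}).
\item The largest zero-error code with a prescribed energy law on $(0,\infty)$ is determined by the inverse first-passage problem for Brownian motion (Theorem \ref{t:zero}).
\item When $\eas=\Phi(-G)$ with $G\ge3$, a variance of order $\Gamma\eas/G^2$ is necessary and sufficient for zero error. The energy tail $\Pp(c(X)>s)$ of a zero-error code can be kept below $\exp(-s/2+\alpha\sqrt{2s\log\log s})$ for all large $s$ if $\alpha>1$, but not if $\alpha<1$ (Theorem \ref{t:tail}).
\end{itemize}
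Exactness relies on unlimited bandwidth. Theorem \ref{t:disc} bounds the loss with $n$ channel uses. We make no claim about DMCs or about second-order rates at a fixed signal-to-noise ratio per channel use.

\subsection{Related Work}

Without feedback, second-order rates of the Gaussian channel are known under mean and variance constraints \cite{MW3} and under more general moment constraints \cite{MW4}. Mulgund \cite{Mul} obtains the exact wideband non-feedback optimum under (\ref{as}) by proving the weak simplex conjecture. With feedback and (\ref{as}), Shepp et al.\ \cite{SWWZ} solved the case $M=2$, Pinsker \cite{Pin} studied error exponents, and Fong and Tan \cite{FT} found the second- and third-order terms.

With feedback and an expected cost constraint, the classical schemes are those of Turin \cite{Tur} and of Schalkwijk and Kailath \cite{SK}. Zero error with finite mean energy appears in \cite{GN} and in \cite{PPV11}, where it is obtained at $-1.59$ dB for a single bit. Asymptotic expansions are given in \cite{TFT,KPV}. Table \ref{tab} compares these settings. We know of no earlier published exact feedback result under a variance constraint or a prescribed energy law.

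\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Channel & Constraint & Feedback & Result\\
\hline
\cite{MW1,MW2} & DMC & mean and variance & yes & strict 2nd-order gain\\
\cite{MW3,MW4} & Gaussian & moments & no & 2nd order\\
\cite{FT} & Gaussian & a.s. & yes & 2nd and 3rd order\\
\cite{Mul} & wideband Gaussian & a.s. & no & exact\\
\cite{SWWZ} & Gaussian & a.s. & yes & exact for $M=2$\\
\cite{PPV11} & wideband Gaussian & expected & yes & zero error at $-1.59$ dB\\
This paper & wideband Gaussian & any, on the energy law & yes & exact\\
\hline
\end{tabular}
\caption{Results under different cost constraints.}
\label{tab}
\end{table}

Our converse is the hypothesis-testing converse of \cite{PPV10,PPV11} with pure noise as the reference, read on the energy clock. The main new step is the matching achievability. Steering Brownian motion with least \emph{expected} energy is F\"ollmer's problem \cite{Fol,Leh}, and its solution already gives the least mean energy in Theorem \ref{t:mv}(c). The martingale attached to a set is the one used in stochastic proofs of Gaussian isoperimetry \cite{BM}. We also borrow the gluing argument of Yamada and Watanabe \cite{YW}, Wald's test \cite{Wald}, tests of power one \cite{RS}, and a time-reversal argument from the theory of Skorokhod embeddings \cite{BCGH}.

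\section{Preliminaries}

Logarithms are natural. $N$ denotes a standard normal variable, with density $\phi$ and distribution function $\Phi$. Throughout, $M\ge2$ and $z_M:=\Phi^{-1}(1-1/M)\ge0$. Filtrations satisfy the usual conditions, and a Brownian motion on a filtered space is Brownian with respect to that filtration. We use standard stochastic calculus \cite{RY,Pro}, including the Dambis--Dubins--Schwarz (DDS) theorem.

The channel is
\begin{align*}
Y_t=\int_0^tX_s\,ds+W_t,\quad 0\le t\le2,\qquad\text{with cost}\quad c(X):=\int_0^2X_t^2\,dt .
\end{align*}
By Brownian scaling, the length of the time interval does not matter.

\begin{definition}
A \emph{controller} is a filtered probability space carrying a Brownian motion $W$ and a progressively measurable process $X$ with $c(X)<\infty$ a.s.
\end{definition}

An encoder with ideal feedback knows the past noise, so this is the weak formulation of a randomized feedback encoder.

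\begin{definition}
An \emph{$M$-code} consists of one controller for each message $m\in\{1,\dots,M\}$ and a Borel decoder $\mathrm{dec}(U,Y)$. The common randomness $U$ is uniform on $[0,1]$ and is measurable at time $0$ in each controller. The \emph{error probability} and the \emph{energy law} (the law of $c(X)$) are computed for a uniform message.
\end{definition}

For a nonempty set $\mathcal C$ of laws on $[0,\infty)$, let $\epsilon^*(M,\mathcal C)$ be the infimum of the error probability over $M$-codes with energy law in $\mathcal C$. The constraints (\ref{as}) and (\ref{mv}) give $\eas(M,\Gamma)$ and $\emv(M,\Gamma,V)$. Define $\epsilon_n^*(M,\mathcal C)$ in the same way for random feedback codes over $n$ uses of the channel $\mathsf Y_k=\mathsf X_k+\mathsf N_k$, with independent standard normal noise and energy $\sum_k\mathsf X_k^2$.

\begin{definition}
A \emph{test} is a filtered probability space carrying a Brownian motion $Z$, an a.s.\ finite stopping time $\tau$, and an $\F_\tau$-measurable decision $D\in\{0,1\}$. Put $L_s:=Z_s+s/2$. The \emph{miss probability} of the test is $\Pp(D=0)$, and its \emph{level} is
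\begin{align*}
\beta:=\E\left[De^{-L_\tau}\right].
\end{align*}
\end{definition}

The observation is $Z_s+s$, and $L_s$ is its log-likelihood ratio for drift $1$ against drift $0$. Thus $\beta$ is the probability of stopping with $D=1$ when the drift is $0$. Tests can be mixed by a random choice at time $0$. Since $e^{-L}$ is a martingale, postponing the decision by a bounded time does not change the level.

For $s>0$ and $F\in\F_s$, the Neyman--Pearson lemma gives
\begin{align}
\E[e^{-L_s};F]\le 1/M\quad\Longrightarrow\quad\Pp(F)\le\Phi(\sqrt s-z_M).\label{np}
\end{align}
Both inequalities are equalities for a suitable event $\{L_s\ge r\}$.

We use two further known results.
\begin{itemize}
\item \emph{Inverse first passage} \cite{Anu,EJ}. For every law $\mu$ on $(0,\infty)$ there is a lower semicontinuous $b:(0,\infty)\to[-\infty,\infty]$ such that $\tau_b:=\inf\{s>0:Z_s\ge b(s)\}$ has law $\mu$. We call $b$ a \emph{boundary for $\mu$}.
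\item \emph{Kolmogorov's test} \cite{Rev}. Let $\psi$ be positive, continuous and nondecreasing for large $s$, and put
\begin{align*}
I(\psi):=\int^\infty\psi(s)e^{-\psi(s)^2/2}\,\frac{ds}{s}.
\end{align*}
A standard Brownian motion stays below $\sqrt s\,\psi(s)$ for all large $s$ with probability $1$ if $I(\psi)<\infty$, and with probability $0$ otherwise.
\end{itemize}

\section{Main Results}

\subsection{Arbitrary constraints on the energy law}

\begin{theorem}\label{t:main}
Let $M\ge2$, $\epsilon\in[0,1]$, and let $\mu$ be a law on $[0,\infty)$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some $M$-code has energy law $\mu$ and error probability at most $\epsilon$.
\item[(ii)] Some test has $\tau\sim\mu$, miss probability at most $\epsilon$, and level at most $1/M$.
\item[(iii)] Some $M$-code with decoder $\lceil M\Phi(Y_1)\rceil$ has energy law $\mu$ and error probability at most $\epsilon$ conditionally on each message.
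\end{enumerate}
In particular, $\epsilon^*(M,\mathcal C)=\inf\{\Pp(D=0):\beta\le1/M,\ \mathrm{law}(\tau)\in\mathcal C\}$.
\end{theorem}
\textit{Proof:} See Section \ref{s:main}.

The receiver in (iii) integrates and quantizes. It needs neither common randomness nor knowledge of the constraint. The next theorem carries the result over to ordinary discrete-time codes.

\begin{theorem}\label{t:disc}
For every $M$ and $\mathcal C$, we have $\epsilon_n^*(M,\mathcal C)\ge\epsilon^*(M,\mathcal C)$ for all $n$, and $\epsilon_n^*(M,\mathcal C)\to\epsilon^*(M,\mathcal C)$ as $n\to\infty$.

Moreover, suppose a test has level at most $1/M-\delta$, where $\delta>0$. Then for all $n\ge1$ and $\theta\ge1$ there is a code with $M$ messages and $n+1$ channel uses whose energy is distributed as $\theta\tau$ and whose error probability is at most
\begin{align}
\Pp(D=0)+\Pp\left(\tau\ge\delta^2(1+\theta+\dots+\theta^{n-1})\right).\label{finite}
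\end{align}
\end{theorem}
\textit{Proof:} See Section \ref{s:disc}.

For $s\ge1$ and $n\ge2$, the choice $\theta=(s/\delta^2)^{1/(n-1)}$ makes the last term at most $\Pp(\tau\ge s)$. With $\delta$ proportional to $1/M$, the energy penalty $\theta$ is therefore close to $1$ once $n\gg\log(Ms)$.

\subsection{Mean and variance constraints}

The baseline is the degenerate case without variability. For it, Theorem \ref{t:main} and (\ref{np}) give $\eas(M,\Gamma)=\Phi(z_M-\sqrt\Gamma)$, which agrees with \cite{SWWZ} when $M=2$. Let $d(\cdot\|\cdot)$ denote binary relative entropy.

\begin{theorem}\label{t:mv}
Let $M\ge2$.
\begin{enumerate}
\item[(a)] For $\Gamma,V>0$,
\begin{align*}
\emv(M,\Gamma,V)=\max_{\kappa,\nu\ge0,\ \lambda\in\mathbb R}\left\{\inf_\tau\E\left[\min(1,\kappa e^{-L_\tau})+\lambda(\tau-\Gamma)+\nu(\tau-\Gamma)^2\right]-\frac\kappa M-\nu V\right\},
\end{align*}
where $\tau$ ranges over square-integrable stopping times of $Z$.
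\item[(b)] For $\Gamma>0$ there are $k_1,k_2>0$, depending on $M$ and $\Gamma$, such that for all sufficiently small $V>0$,
\begin{align*}
k_1V^{2/5}\le\eas(M,\Gamma)-\emv(M,\Gamma,V)\le k_2V^{2/5}.
\end{align*}
\item[(c)] Let $0\le\epsilon<1-1/M$, $d_1=d(1-\epsilon\|1/M)$ and $d_0=d(1/M\|1-\epsilon)$. The least mean energy of an $M$-code with error probability at most $\epsilon$ is $2d_1$. All codes that attain it have the same energy law, whose variance is
\begin{align*}
V^*=8d_1+\frac{4\epsilon(1-\epsilon)(d_1+d_0)(d_1-3d_0)}{(1-\epsilon-1/M)^2}.
\end{align*}
For $\epsilon=0$ this is read as $V^*=8\log M$.
\end{enumerate}
\end{theorem}
\textit{Proof:} See Section \ref{s:mv}.

By (b) and monotonicity in $V$, we have $\emv<\eas$ for every $V>0$. By (c), when $\Gamma=2d_1$, a variance allowance beyond $V^*$ brings no further gain.

\subsection{Zero-error communication}

\begin{theorem}\label{t:zero}
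Let $\mu$ be a law on $(0,\infty)$ and let $b$ be a boundary for $\mu$. An $M$-code with energy law $\mu$ and error probability zero exists if and only if
\begin{align*}
M\le\frac1{\Pp\left(Z_s\ge b(s)+s\text{ for some }s>0\right)}.
\end{align*}
\end{theorem}
\textit{Proof:} See Section \ref{s:zero}.

For example, the inverse Gaussian law with mean $\Gamma$ and variance $V$ has the boundary $b(s)=\rho(\Gamma-s)$, where $\rho=\sqrt{\Gamma/V}$. It supports $M$ messages without error exactly when $\log M\le2\Gamma\rho(1-\rho)$.

The last theorem measures how little variability zero error requires. Let $V_0(M,\Gamma)$ be the infimum of $\Var(c(X))$ over zero-error $M$-codes with $\E[c(X)]\le\Gamma$.

\begin{theorem}\label{t:tail}
Let $M\ge2$.
\begin{enumerate}
\item[(a)] There is an absolute constant $K$ such that, whenever $G:=\sqrt\Gamma-z_M\ge3$,
\begin{align*}
\frac1K\,\frac{\Gamma}{G^2}\,\eas(M,\Gamma)\le V_0(M,\Gamma)\le K\,\frac{\Gamma}{G^2}\,\eas(M,\Gamma).
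\end{align*}
\item[(b)] Let $\psi$ be positive, continuous and nondecreasing for large $s$. A zero-error $M$-code with
\begin{align}
\Pp(c(X)>s)\le\Phi(\psi(s)-\sqrt s)\quad\text{for all large }s\label{tail}
\end{align}
exists if and only if $I(\psi)<\infty$.
\end{enumerate}
\end{theorem}
\textit{Proof:} See Section \ref{s:tail}.

If $(2\log M)/\Gamma$ stays bounded away from $1$ from below, then (a) shows that a variance exponentially small in $\Gamma$ removes all errors. On this channel, therefore, (\ref{mv}) still leaves room to spend extra energy on impending errors. Taking $\psi(s)=\alpha\sqrt{2\log\log s}$ in (b) gives the tail statement in the introduction.

\section{Proof of Theorem \ref{t:main}}\label{s:main}

Clearly (iii) implies (i). We need two standard lemmas, which are proved in the Appendix.

\begin{lemma}\label{l:gir}
Let $W$ be a Brownian motion, let $U$ be $\F_0$-measurable, and let $X$ be progressively measurable with $\int_0^\infty X^2dt<\infty$ a.s. Put $Y=W+\int X\,dt$ and $\Lambda=\int_0^\infty X\,dW+\frac12\int_0^\infty X^2dt$. Then $\E[f(U,Y)e^{-\Lambda}]\le\E[f(U,W)]$ for every Borel $f\ge0$. In particular, the law of $Y$ is absolutely continuous with respect to Wiener measure.
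\end{lemma}

\begin{lemma}\label{l:can}
For every test there is a test with the same law of $(\tau,Z_\tau,D)$ whose filtration is generated by $Z$ and two independent uniform variables revealed at time $0$.
\end{lemma}

\subsection{From codes to tests}

Assume (i) and fix a message $m$. Extend its controller past time $2$ with independent Brownian increments and $X=1$. Put
\begin{align*}
\sigma_s=\inf\Big\{t:\int_0^tX^2>s\Big\},\qquad Z_s=\int_0^{\sigma_s}X\,dW .
\end{align*}
By the DDS theorem, $Z$ is Brownian in the filtration $(\F_{\sigma_s})$. Let $\tau=c(X)$ and $D=\one\{\mathrm{dec}(U,Y)=m\}$. Since $\{\tau\le s\}=\{\sigma_s\ge2\}$ and $D$ is $\F_2$-measurable, $(\tau,D)$ is a test. Also $\sigma_\tau=2$, so
\begin{align*}
L_\tau=\int_0^2X\,dW+\tfrac12c(X).
\end{align*}
Lemma \ref{l:gir}, applied to $X\one_{[0,2]}$, bounds the level of this test by $\Pp(\mathrm{dec}(U,W)=m)$. These $M$ bounds sum to $1$. The uniform mixture of the $M$ tests therefore satisfies (ii).

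\subsection{From tests to a ruin game}

\begin{lemma}\label{l:game}
Let $q\in(0,1)$ and take a test of level $\beta\le q$. There is a filtered space carrying a Brownian motion $B$, a progressively measurable process $x$, and a copy of $(\tau,D)$, such that a.s.\ $\int_0^\infty x_u^2\,du\le\tau$ and, on $\{D=1\}$, the process
\begin{align*}
R_u:=q+B_u+\int_0^ux_v\,dv
\end{align*}
reaches $1$ before $0$.
\end{lemma}

\begin{IEEEproof}
Apply Lemma \ref{l:can}. Take a Brownian motion $\bar Z$ with its natural filtration $(\F_s)$, generate the two uniform variables from $\bar Z$ on $[0,1]$, and set $Z_s=\bar Z_{1+s}-\bar Z_1$. Then $1+\tau$ is a stopping time and $D$ is $\F_{1+\tau}$-measurable. Define
\begin{align*}
j_s=\one\{1<s\le1+\tau\},\qquad\Lambda_s=\int_0^sj\,d\bar Z+\frac12\int_0^sj\,dr,\qquad S_s=\E[De^{-\Lambda_\infty}\mid\F_s].
\end{align*}
Here $\Lambda_\infty=L_\tau$. By martingale representation, $S=\beta+\int k\,d\bar Z$, with $k=0$ after time $1+\tau$. Put $p=e^\Lambda S$. Since $j^2=j$, It\^o's formula gives
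\begin{align*}
dp=e^{\Lambda}(k+jS)\,(d\bar Z+j\,ds),\qquad p_0=\beta,\qquad p_{1+\tau}=D.
\end{align*}
A nonnegative martingale stays at $0$ once it gets there, so $p>0$ at all times on $\{D=1\}$.

Let $\eta=(q-\beta)/(1-\beta)\in[0,1)$ and
\begin{align*}
h_s=(1-\eta)e^{\Lambda_s}(k_s+j_sS_s)+\one\{s>1+\tau\},\qquad \pi_s=q+\int_0^sh\,(d\bar Z+j\,dr).
\end{align*}
Up to time $1+\tau$ we have $\pi=\eta+(1-\eta)p$. Hence $\pi$ reaches $1$ before $0$ on $\{D=1\}$.

The clock $C_s=\int_0^sh^2$ is finite and tends to infinity. Put $\sigma_u=\inf\{s:C_s>u\}$. By the DDS theorem, $B_u=\int_0^{\sigma_u}h\,d\bar Z$ is Brownian in $(\F_{\sigma_u})$. Let $x_u=(j/h)(\sigma_u)$, with value $0$ where $h=0$. A change of variables gives
\begin{align*}
\int_0^\infty x^2\,dv=\int_0^\infty j\,\one\{h\ne0\}\,ds\le\tau,\qquad\int_0^ux\,dv=\int_0^{\sigma_u}jh\,ds.
\end{align*}
Thus $R_u=\pi_{\sigma_u}$. Since $\pi$ is constant wherever $C$ is constant, $\pi_s=R_{C_s}$, and the lemma follows.
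\end{IEEEproof}

\subsection{From the ruin game to the channel}

\begin{lemma}\label{l:steer}
Let $A\subset\mathbb R$ be an interval with $q:=\Pp(N\in A)\in(0,1)$, and take a test of level at most $q$. There is a controller carrying a copy of $(\tau,D)$, measurable at time $1$, such that a.s.\ $c(X)=\tau$ and $Y_1\in A$ on $\{D=1\}$.
\end{lemma}

\begin{IEEEproof}
Let $(\Omega,(\G_u),\Pp)$, $B$, $x$ and $R$ be given by Lemma \ref{l:game}.

\emph{Step 1: the silent channel.} Let $(\Omega',\Qq)$ be Wiener space, with coordinate process $(Y_t)_{t\ge0}$ and natural filtration $(\F_t^Y)$. For $t<1$ put
\begin{align*}
v(t,y)=\Pp(y+\sqrt{1-t}\,N\in A),\qquad g_t=\partial_yv(t,Y_t),
\end{align*}
and put $g_t=1$ for $t\ge1$. Let $\Pi_t=q+\int_0^tg\,dY$. For $t<1$, It\^o's formula gives $\Pi_t=v(t,Y_t)\in(0,1)$. This bounded martingale converges to $\Pi_1=\one\{Y_1\in A\}$, and $\int_0^1g^2<\infty$ a.s.

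Since $A$ is an interval, $\partial_yv(t,\cdot)$ has at most one zero. So a.s.\ $g_t\ne0$ for almost every $t$. The clock $J_t=\int_0^tg^2$ is then a continuous increasing bijection of $[0,\infty)$. Let $T$ be its inverse and $\G'_u=\F^Y_{T_u}$. By the DDS theorem, $R'_u=\Pi_{T_u}$ is a $(\G'_u)$-Brownian motion started at $q$. With the predictable process $a_u=1/g_{T_u}$ (and $a_u=0$ if $g_{T_u}=0$),
\begin{align}
T_u=\int_0^ua^2\,dv,\qquad Y_{T_u}=\int_0^ua\,dR'.\label{recon}
\end{align}
Moreover, $R'$ first leaves $(0,1)$ at time $J_1$, and it leaves through $1$ exactly when $Y_1\in A$.

\emph{Step 2: gluing.} Let $\Qq_r$ be a regular conditional law of $\Qq$ given the path $R'=r$. By Lemma \ref{l:gir}, the law of $R$ is absolutely continuous with respect to that of $R'$. Hence
\begin{align*}
\bar\Pp(d\omega,d\omega')=\Pp(d\omega)\,\Qq_{R(\omega)}(d\omega')
\end{align*}
is well defined, $R=R'$ holds $\bar\Pp$-a.s., and the second marginal of $\bar\Pp$ is absolutely continuous with respect to $\Qq$.

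Let $F\in\G_u$ and $F'\in\G'_u$. Under $\Qq$, the increments of $R'$ after $u$ are independent of $\G'_u$. So $\Qq_r(F')$ is, almost everywhere, a function of $r$ restricted to $[0,u]$, and $\Qq_R(F')$ is $\G_u$-measurable. For every bounded function $f$ of the increments of $B$ after $u$, it follows that
\begin{align*}
\bar\E[f\one_{F\times F'}]=\E[f\one_F\,\Qq_R(F')]=\E[f]\;\bar\Pp(F\times F').
\end{align*}
Thus $B$ is Brownian in $(\bar\G_u)$, the augmentation of $(\G_u\otimes\G'_u)$.

\emph{Step 3: the input.} In $(\bar\G_u)$, the process $R'=q+B+\int x$ is a semimartingale. The process $a$ is integrable with respect to it, because $\int_0^ua^2$ and $\int_0^ux^2$ are finite. An integral of a bounded predictable process is unchanged by an absolutely continuous change of measure, and by an enlargement of the filtration in which the integrator remains a semimartingale \cite[Chs.~II and IV]{Pro}. By truncating $a$ and using dominated convergence for stochastic integrals, we see that (\ref{recon}) persists under $\bar\Pp$:
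\begin{align}
Y_{T_u}=\int_0^ua\,dB+\int_0^uax\,dv.\label{recon2}
\end{align}
Each $J_t$ is a $(\bar\G_u)$-stopping time. In the filtration $(\bar\G_{J_t})$ define
\begin{align*}
W_t=\int_0^{J_t}a\,dB,\qquad X_t=g_t\,x_{J_t}.
\end{align*}
Then $W$ is a continuous local martingale with quadratic variation $T_{J_t}=t$, so it is Brownian. Setting $u=J_t$ in (\ref{recon2}) gives $Y_t=W_t+\int_0^tX\,ds$. Also
\begin{align*}
\int_0^1X^2\,dt=\int_0^{J_1}x^2\,du\le\tau.
\end{align*}
On $\{D=1\}$ the path $R=R'$ leaves $(0,1)$ through $1$, so $Y_1\in A$.

Keep this construction on $[0,1]$ only. At time $1$, enlarge the filtration to the whole $\sigma$-field of $\Omega\times\Omega'$. On $(1,2]$, continue $W$ with fresh independent increments and send the constant $(\tau-\int_0^1X^2)^{1/2}$. Then $c(X)=\tau$.
\end{IEEEproof}

Now assume (ii). Each interval $A_m=\{y:\lceil M\Phi(y)\rceil=m\}$ has Gaussian measure $1/M$. Applying Lemma \ref{l:steer} to $A_1,\dots,A_M$ gives (iii).

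\section{Proof of Theorem \ref{t:disc}}\label{s:disc}

A code with $n$ channel uses becomes an $M$-code with the same energy if we send the constant $\mathsf X_k\sqrt{n/2}$ on the $k$th of $n$ equal subintervals. Hence $\epsilon_n^*\ge\epsilon^*$.

For the other direction, take a controller from Lemma \ref{l:steer}. Put $\Sigma=1+\theta+\dots+\theta^{n-1}$, and cut $[0,1]$ into consecutive intervals $I_1,\dots,I_n$ of lengths $\Delta_k=\theta^{n-k}/\Sigma$. Let $\xi_k=\int_{I_k}X\,dt$, and let $\sqrt{\Delta_k}\,\mathsf N_k$ be the increment of $W$ over $I_k$. Send each $\xi_k$ one step late:
\begin{align*}
\mathsf X_1=0,\qquad\mathsf X_{k+1}=\xi_k/\sqrt{\Delta_{k+1}}\quad(1\le k<n).
\end{align*}
By Cauchy--Schwarz, $\mathsf X_{k+1}^2\le\theta\int_{I_k}X^2$, so $\sum_{k\le n}\mathsf X_k^2\le\theta\tau$. Use $\mathsf X_{n+1}$ to bring the energy up to exactly $\theta\tau$.

Each $\mathsf N_k$ is independent of $(\mathsf X^k,\mathsf Y^{k-1})$. This joint law is therefore produced by the feedback encoder that draws $\mathsf X_k$ from its conditional law given $(\mathsf X^{k-1},\mathsf Y^{k-1})$. The receiver outputs the $m$ for which $A_m$ contains
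\begin{align*}
\sum_{k=1}^n\sqrt{\Delta_k}\,\mathsf Y_k=Y_1-\xi_n,\qquad\text{where }|\xi_n|\le\sqrt{\tau/\Sigma}.
\end{align*}

First take $\theta=1$, any test of level at most $1/M$, and the controller for $A_m$. Then $\xi_n\to0$ a.s., and $Y_1$ has no atoms by Lemma \ref{l:gir}. So the limit superior of the error probability is at most $\Pp(D=0)$, while the energy law is exactly that of $\tau$. Theorem \ref{t:main} now gives $\epsilon_n^*\to\epsilon^*$.

For (\ref{finite}), shrink $A_m$ by $\delta$ at each finite endpoint. The remaining interval has Gaussian measure at least $1/M-2\phi(0)\delta>1/M-\delta$, so Lemma \ref{l:steer} applies to it. Decoding is then correct whenever $D=1$ and $\tau<\delta^2\Sigma$.

\section{Proof of Theorem \ref{t:mv}}\label{s:mv}

By Theorem \ref{t:main}, it suffices to work with tests. For $\kappa\ge0$,
\begin{align}
\Pp(D=0)+\kappa\beta\ge\E[\min(1,\kappa e^{-L_\tau})],\label{bayes}
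\end{align}
with equality for $D=\one\{e^{L_\tau}\ge\kappa\}$.

\subsection{The stopping formula}

Define
\begin{align*}
w(y_1,y_2,y_3)=\inf\{\Pp(D=0):\beta\le y_1,\ \E\tau=y_2,\ \E(\tau-\Gamma)^2\le y_3\}.
\end{align*}
Adding a positive constant to $\tau$ changes neither its variance nor the level, so $\emv=w(1/M,\Gamma,V)$. Mixing tests shows that $w$ is convex. Constant $\tau$ with $D=0$ shows that $w$ is finite near $(1/M,\Gamma,V)$. It therefore has a subgradient $-(\kappa,\lambda,\nu)$ there, and $\kappa,\nu\ge0$ by monotonicity. For every test with $\E\tau^2<\infty$, the subgradient inequality gives
\begin{align*}
\Pp(D=0)+\kappa(\beta-1/M)+\lambda(\E\tau-\Gamma)+\nu\left(\E(\tau-\Gamma)^2-V\right)\ge\emv.
\end{align*}
For arbitrary $\kappa,\nu\ge0$ and $\lambda$, the infimum of the left side is at most $\emv$, as one sees by restricting to tests that are feasible for $w(1/M,\Gamma,V)$. Minimizing over $D$ by (\ref{bayes}) gives (a). Stopping times of $Z$ suffice, by Lemma \ref{l:can} and conditioning on the initial randomness.

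\subsection{Small variance}

Put $f_r(y)=\min(1,e^{r-y})$ and $H(s,r)=\E f_r(L_s)$. The function $H$ is smooth for $s>0$, $f_r$ is $1$-Lipschitz, and $f_r(L_s)$ is a bounded supermartingale. Choose $r_0$ so that $\{L_\Gamma\ge r_0\}$ has level $1/M$. By (\ref{bayes}),
\begin{align}
H(\Gamma,r)\le\eas+e^r/M,\quad\text{with equality at }r=r_0.\label{H}
\end{align}

\emph{Upper bound.} Take a test with $\beta\le1/M$, $\E\tau\le\Gamma$ and $\Var\tau\le V$. Write $f=f_{r_0}$ and $s_k=\Gamma+2^k\delta$. By (\ref{bayes}), (\ref{H}) and optional stopping,
\begin{align*}
\eas-\Pp(D=0)&\le H(\Gamma,r_0)-\E f(L_{\tau\vee s_0})\\
&=O(\delta)+\sum_{k\ge0}\E\left[f(L_{s_k})-f(L_{\tau\wedge s_{k+1}});\ \tau>s_k\right].
\end{align*}
By the supermartingale property, replacing $\tau\wedge s_{k+1}$ by $s_{k+1}$ can only increase the $k$th term. Using independence of increments and Chebyshev's inequality, this term is at most
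\begin{align*}
\Pp(\tau>s_k)\min(1,\E|L_{2^k\delta}|)\le\frac V{(2^k\delta)^2}\cdot2\sqrt{2^k\delta}.
\end{align*}
The total is $O(\delta+V\delta^{-3/2})$. Take $\delta=V^{2/5}$.

\emph{Lower bound.} There are $c_1,c_2>0$ such that
\begin{align*}
c_1\sqrt\delta\le\Pp(|L_s-r|\le\sqrt\delta)\le c_2\sqrt\delta
\end{align*}
for $s\in[\Gamma/2,\Gamma]$, $|r-r_0|\le1$ and $\delta\le1$. For small $\delta$, let $s=\Gamma-c_2\delta^{3/2}$ and
\begin{align*}
\tau=s+\delta\,\one\{|L_s-r|\le\sqrt\delta\},\qquad D=\one\{L_\tau\ge r\}.
\end{align*}
Then $\E\tau\le\Gamma$ and $\Var\tau\le c_2\delta^{5/2}$. The level is continuous in $r$, and as $\delta\to0$ it tends to the level of $\{L_\Gamma\ge r\}$. So for small $\delta$ it equals $1/M$ at some $r\in[r_0-1,r_0+1]$. Fix that $r$.

We have $|f_r(r+y)-1+y^+|\le y^2/2$ for all real $y$. Hence, for $|y|\le\sqrt\delta$,
\begin{align*}
f_r(r+y)-\E f_r(r+y+L_\delta)=\E(y+Z_\delta)^+-y^++O(\delta)\ge\sqrt\delta\,\E(N-1)^+-O(\delta).
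\end{align*}
It follows that, for some $c_3>0$,
\begin{align*}
\Pp(D=0)+e^r/M=\E f_r(L_\tau)\le H(s,r)-c_3\delta\le H(\Gamma,r)-c_3\delta+O(\delta^{3/2}).
\end{align*}
Apply (\ref{H}) and take $\delta=(V/c_2)^{2/5}$. This proves (b).

\subsection{The least mean energy}

Put $q=1/M$, $\ell_1=\log\frac{1-\epsilon}q>0$ and $\ell_0=\log\frac\epsilon{1-q}\in[-\infty,0)$. Let $\tau^*$ be the exit time of $L$ from $(\ell_0,\ell_1)$, and decide $1$ at $\ell_1$. Optional stopping shows that this test has miss probability $\epsilon$, level $q$, and $\E\tau^*=2d_1$.

Now take any test with miss probability at most $\epsilon$, level at most $q$, and $\E\tau\le2d_1$. Pointwise,
\begin{align}
L_\tau\ge\ell_D+1-e^{\ell_D-L_\tau},\label{tangent}
\end{align}
with equality only if $L_\tau=\ell_D$. We have $\E L_\tau=\E\tau/2\le d_1$ and $\E\ell_D\ge d_1$. Since $\E e^{-L_\tau}\le1$, we also have
\begin{align*}
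\E e^{\ell_D-L_\tau}\le(e^{\ell_1}-e^{\ell_0})q+e^{\ell_0}=1.
\end{align*}
So (\ref{tangent}) is an equality a.s. Hence $\tau\ge\tau^*$, and comparing means gives $\tau=\tau^*$.

It remains to compute $\Var\tau^*$. For $\epsilon=0$, $\tau^*$ is inverse Gaussian with variance $8\log M$. For $\epsilon>0$, let $m_i$ be the mean of $\tau^*$ given exit at $\ell_i$, so that $(1-\epsilon)m_1+\epsilon m_0=2d_1$. Stopping the martingale $(L_s+s/2)e^{-L_s}$ gives $qm_1+(1-q)m_0=2d_0$. Thus
\begin{align*}
m_1-m_0=\frac{2(d_1-d_0)}{1-\epsilon-q},\qquad\ell_1-\ell_0=\frac{d_1+d_0}{1-\epsilon-q}.
\end{align*}
Wald's identity $\Var(L_{\tau^*}-\tau^*/2)=\E\tau^*$ reads
\begin{align*}
\epsilon(1-\epsilon)(\ell_1-\ell_0)\left[(\ell_1-\ell_0)-(m_1-m_0)\right]+\tfrac14\Var\tau^*=2d_1,
\end{align*}
which gives $\Var\tau^*=V^*$.

\section{Proof of Theorem \ref{t:zero}}\label{s:zero}

By Theorem \ref{t:main}, the code exists if and only if some stopping time $\tau\sim\mu$ has $\E e^{-L_\tau}\le1/M$. Girsanov's theorem on $[0,t]$, followed by $t\to\infty$, gives
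\begin{align*}
\E e^{-L_{\tau_b}}=\Pp(Z_s-s\ge b(s)\text{ for some }s>0).
\end{align*}
So we must show that $\tau_b$ minimizes $\E e^{-L_\tau}$ over $\tau\sim\mu$.

Put $F_\tau(t,y)=\Pp(\tau>t,Z_t\le y)$. By optional stopping,
\begin{align*}
\E[e^{-L_\tau};\tau\le t]=1-\E[e^{-L_t};\tau>t]=1-\int_{\mathbb R}e^{-y-t/2}F_\tau(t,y)\,dy.
\end{align*}
It therefore suffices to prove $F_\tau\le F_{\tau_b}$.

Let $p(u,y)=\Pp(Z_u\le y)$ for $u\ge0$. The strong Markov property gives $F_\tau=p-P_\tau$, where
\begin{align*}
P_\tau(t,y)=\E[p(t-\tau,y-Z_\tau);\tau\le t].
\end{align*}
Fix $t>0$ and $y$. Let $\xi$ be an independent Brownian motion started at $y$, which we regard as running backward from time $t$. Put
\begin{align*}
\sigma=\inf\{u\in[0,t):\xi_u\ge b(t-u)\}\wedge t.
\end{align*}
For $s\in(0,t]$ and $z\in\mathbb R$ we have $p(t-s,y-z)=\Pp(\xi_{t-s}\ge z)$. The strong Markov property at $\sigma$ then gives
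\begin{align*}
p(t-s,y-z)=\E[p(t-\sigma-s,\xi_\sigma-z);\ s\le t-\sigma]+\Pp(\sigma>t-s,\ \xi_{t-s}\ge z).
\end{align*}
The last term is nonnegative, and it vanishes if $z\ge b(s)$. Integrating $(s,z)$ against the law of $(\tau,Z_\tau)$ yields
\begin{align*}
P_\tau(t,y)\ge\E P_\tau(t-\sigma,\xi_\sigma).
\end{align*}
For $\tau_b$ this is an equality, because $Z_{\tau_b}\ge b(\tau_b)$ by lower semicontinuity. Consequently
\begin{align}
(F_\tau-F_{\tau_b})(t,y)\le\E\left[(F_\tau-F_{\tau_b})(t-\sigma,\xi_\sigma)\right].\label{maxp}
\end{align}
On $\{\sigma=t\}$ the integrand is zero, since $\tau,\tau_b>0$. On $\{\sigma<t\}$ we have $\xi_\sigma\ge b(t-\sigma)$, again by lower semicontinuity. At any point $(s,z)$ with $s>0$ and $z\ge b(s)$,
\begin{align*}
F_{\tau_b}(s,z)=\Pp(\tau_b>s)=\Pp(\tau>s)\ge F_\tau(s,z).
\end{align*}
So the right side of (\ref{maxp}) is at most zero, as required.

\section{Proof of Theorem \ref{t:tail}}\label{s:tail}

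By Theorem \ref{t:main}, we may work with tests that have $D=1$ and $\E e^{-L_\tau}\le1/M$.

\subsection{The least variance}

For $G\ge3$, the value $\eas=\Phi(-G)$ is within absolute constant factors of $\phi(G)/G$. So we compare $V_0$ with $\Gamma\phi(G)/G^3$.

\emph{Lower bound.} We have $\E[e^{-L_s};\tau\le s]=\E[e^{-L_\tau};\tau\le s]\le1/M$. By (\ref{np}), $\Pp(\tau>s)\ge\Phi(z_M-\sqrt s)$, so $\sqrt\tau$ stochastically dominates $z_M+N$. If $\E\tau\le\Gamma$, then
\begin{align*}
\Var\tau\ge\E[((\tau-\Gamma)^+)^2]\ge4\Gamma\,\E[((N-G)^+)^2]=4\Gamma\phi(G)\int_0^\infty u^2e^{-Gu-u^2/2}du.
\end{align*}
The range $u\le1/G$ contributes at least $e^{-3/2}/(3G^3)$ to the integral.

\emph{Upper bound.} Put
\begin{align*}
\sqrt{s_0}=\sqrt\Gamma-\frac1G,\qquad y=G-\frac3G\ge\frac{2G}3,\qquad z=\sqrt{s_0}-y=z_M+\frac2G,\qquad r=z\sqrt{s_0}-\frac{s_0}2 .
\end{align*}
Let $\tau=\inf\{s\ge s_0:L_s\ge r\}$. Then $L_\tau=\max(L_{s_0},r)$ and $e^{-r}\phi(y)=\phi(z)$. Since $1/y\le z-z_M$ and $z_M\ge0$,
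\begin{align*}
\E e^{-L_\tau}=\Phi(-z)+e^{-r}\Phi(-y)\le\Phi(-z)+\frac{\phi(z)}y\le\Phi(-z_M)=\frac1M.
\end{align*}
The deficit $\zeta=(r-L_{s_0})^+$ is distributed as $\sqrt{s_0}\,(N-y)^+$. Hence $\E\zeta\le\sqrt{s_0}\,\phi(y)/y^2$ and $\E\zeta^2\le2s_0\phi(y)/y^3$. Given $\zeta$, the time $\tau-s_0$ has mean $2\zeta$ and variance $8\zeta$. Using $y^2\ge G$, $y\le\sqrt{s_0}$ and $\phi(y)\le e^3\phi(G)$, we obtain
\begin{align*}
\E\tau&\le s_0+2\sqrt{s_0}/G\le\Gamma,\\
\Var\tau&\le8\E\zeta+4\E\zeta^2\le16\,\Gamma\phi(y)/y^3\le54e^3\,\Gamma\phi(G)/G^3.
\end{align*}

\subsection{The lightest tail}

Write $B_s=Z_s+s$. Under the measure $d\Qq_n=e^{-L_n}d\Pp$, the process $B$ is a standard Brownian motion on $[0,n]$.

Suppose $I(\psi)<\infty$. Replacing $\psi$ by $\min(\psi,s^{1/4})$ keeps $I(\psi)$ finite and strengthens (\ref{tail}). Let $\tau=\inf\{s\ge s_0:B_s\ge\sqrt s\,\psi(s)\}$. For $s\ge s_0$,
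\begin{align*}
\Pp(\tau>s)\le\Phi(\psi(s)-\sqrt s),
\end{align*}
and in particular $\tau$ is finite. The level is the probability that a standard Brownian motion is at or above $\sqrt s\,\psi(s)$ at some time $s\ge s_0$. By Kolmogorov's test, this is at most $1/M$ for large $s_0$.

Conversely, take a test with $D=1$, level at most $1/M\le1/2$, and the tail bound (\ref{tail}). Then $\Qq_n(\tau>n)\ge1/2$ for every $n$. For integers $k\le n$ put $h_k=\sqrt k\,\psi(k)+2\log k$. For large $k$,
\begin{align*}
\Qq_n(\tau>k,\ B_k>h_k)\le e^{k/2-h_k}\,\Phi(\psi(k)-\sqrt k)\le k^{-2}.
\end{align*}
If $\psi(k)\le\sqrt k$, the last step uses $\Phi(-u)\le e^{-u^2/2}$ for $u\ge0$. Otherwise it uses $\Phi\le1$. So there is a $k_0$ such that, for all $n\ge k_0$,
\begin{align*}
\Qq_n(B_k\le h_k\text{ for }k_0\le k\le n)\ge1/4.
\end{align*}
Letting $n\to\infty$, a standard Brownian motion $\tilde B$ satisfies $\tilde B_k\le h_k$ for all $k\ge k_0$ with probability at least $1/4$. By Borel--Cantelli, its oscillation on $[k,k+1]$ is eventually less than $\log k$. Hence, with positive probability,
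\begin{align*}
\tilde B_s<\sqrt s\,\psi(s)+3\log s\quad\text{for all large }s.
\end{align*}
The law of the iterated logarithm now forces $\psi\to\infty$, so $\tilde\psi=\psi+1/\psi$ is eventually nondecreasing. For large $s$ with $\psi(s)\le s^{1/4}$, we have $3\log s\le\sqrt s/\psi(s)$. For the remaining $s$, we use $\tilde B_s=o(s^{3/4})$. In both cases $\tilde B_s<\sqrt s\,\tilde\psi(s)$ eventually, on an event of positive probability. Kolmogorov's test gives $I(\tilde\psi)<\infty$. Since $\tilde\psi e^{-\tilde\psi^2/2}\ge e^{-3/2}\psi e^{-\psi^2/2}$ when $\psi\ge1$, we conclude that $I(\psi)<\infty$.

\appendices

\section{Proofs of Lemmas \ref{l:gir} and \ref{l:can}}

\emph{Lemma \ref{l:gir}.} Switch $X$ off when its accumulated energy reaches $k$, and let $Y^{(k)}$ and $\Lambda^{(k)}$ be the resulting versions of $Y$ and $\Lambda$. Novikov's condition holds on $[0,\infty]$. By Girsanov's theorem, $Y^{(k)}$ is Brownian under $e^{-\Lambda^{(k)}}d\Pp$, and this measure agrees with $\Pp$ on $\F_0$. Thus
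\begin{align*}
\E[f(U,W)]=\E\left[f(U,Y^{(k)})e^{-\Lambda^{(k)}}\right]\ge\E\Big[f(U,Y)e^{-\Lambda};\int_0^\infty X^2<k\Big].
\end{align*}
Let $k\to\infty$. Absolute continuity follows because $e^{-\Lambda}>0$ a.s.

\emph{Lemma \ref{l:can}.} Let $F(s)=\Pp(\tau\le s\mid Z)$ be a regular conditional distribution function given the whole path. The increments of $Z$ after $s$ are independent of $\F_s$, so $F(s)$ is a.s.\ a function of $(Z_u)_{u\le s}$. Let $\chi(s,z)=\Pp(D=1\mid\tau=s,Z_\tau=z)$. With independent uniform variables $U_1,U_2$, put
\begin{align*}
\tau'=\inf\{s:F(s)\ge U_1\},\qquad D'=\one\{U_2\le\chi(\tau',Z_{\tau'})\}.
\end{align*}
Since $\{\tau'\le s\}=\{F(s)\ge U_1\}$, this is a test in the required filtration. The pair $(\tau',Z)$ has the law of $(\tau,Z)$, so $(\tau',Z_{\tau'},D')$ has the law of $(\tau,Z_\tau,D)$.

\end{document}
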